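# One Dyadic Tree for All Level Sets: The Cost of a Shared Wavelet Structure in Every Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—An image can be regularized through the dyadic trees that describe its sublevel sets. To obtain a wavelet regularizer, all of these trees are pruned from one decomposition structure. We determine what this sharing costs. If each sublevel set of a $d$-dimensional image with $N$ pixels has a tree with $k$ leaves, then a single structure describes all of them with $k^{d/2}$ leaves each, up to a power of $\log N$, however many gray values the image takes. The exponent $d/2$ is optimal for every $d\ge2$. Sharing is therefore almost free in the plane and polynomially expensive beyond it. The same law governs denoising. On these images an oracle choice of one tree has worst-case risk $(k^{d/2}/N)^{2/3}$, up to logarithms, while the minimax risk is of order $(k/N)^{2/3}$. We attain the minimax rate in polynomial time by giving each level its own tree. We also solve the joint optimization over a quantized image and its structure to global optimality.**

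***Index Terms*—Dyadic trees, level sets, morphological wavelets, binary space partitions, minimax denoising.**

## I. Introduction and Prior Work

Many image regularizers are built one threshold at a time. A cost is assigned to sets, and an image $f$ is charged the integral of the costs of its sublevel sets $S_\gamma=\{f\le\gamma\}$. Perimeter gives total variation [1], and submodular costs give a larger convex family [2]. Xiang and Ramadge [3] took the cost to be the complexity $\Phi$ of a dyadic tree. In more than one dimension, such a tree needs a structure $\mathfrak T$ that specifies the direction of every split. There are two places to optimize it:

$$E_{\rm one}(f)=\min_{\mathfrak T}\int\Phi(\mathfrak T[S_\gamma])\,d\gamma,\qquad E_{\rm sep}(f)=\int\min_{\mathfrak T}\Phi(\mathfrak T[S_\gamma])\,d\gamma. \tag{1}$$

Here $\mathfrak T[S]$ is the part of $\mathfrak T$ needed to describe $S$. The second quantity measures how simple the edges of $f$ are, level by level. The first is the one used in [3]. It equals a weighted $l_1$ norm of morphological wavelet coefficients, and its minimizer was proposed as a principled choice of wavelet decomposition.

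That proposal leaves three questions open. Can one structure suit all the sublevel sets at once? Can the resulting nonconvex denoising problem, treated in [3] by alternating minimization, be solved globally? How well can a single tree denoise an image whose edges are simple?

Our main result answers the first question. When every sublevel set has a tree with $k$ leaves, the worst-case number of leaves per level in the best shared structure is $k^{d/2}$, up to logarithms (Theorems 1 and 2). We answer the second with an exact algorithm (Theorem 3). For the third, we show that the estimator of [3], with the leaf count as its complexity measure, is nearly minimax in the plane. For $d\ge3$, Dyadic CART and even an oracle choice of tree miss the minimax rate by a factor of order at least $k^{(d-2)/3}$. An estimator based on $E_{\rm sep}$ attains that rate in every dimension (Theorems 4 and 5).

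Our constructions borrow three ideas from computational geometry, credited in Section II-C. The new steps are a count of mixed differences that uses the nesting of the sublevel sets, and a recursion that makes each additional axis cost a factor of order $\sqrt k$.

Section II reviews the background. Section III constructs the shared structure, and Section IV shows that it is optimal. Section V treats denoising and Section VI concludes. The longer proofs are in the appendices.

## II. Background

### A. Dyadic Trees and the Level Set Regularizer

Let $d\ge2$, $m\ge1$, $\Omega=\{0,\dots,2^m-1\}^d$ and $N=2^{dm}$. The volume $|A|$ of a set is the fraction of pixels in it. We use the inner product $\langle f,g\rangle=N^{-1}\sum_xf(x)g(x)$ and its norm.

A *box* is a product $Q=Q_1\times\dots\times Q_d$ of intervals. It is *dyadic* if each side is a dyadic interval. A *dyadic tree* $T$ has root $\Omega$, and each internal node is bisected along one axis. We write $\#T$ for its number of leaves. A *structure* $\mathfrak T$ is a dyadic tree whose leaves are pixels.

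A set $S$ is *mixed* on $Q$ if $Q$ meets both $S$ and its complement. The pruned tree $\mathfrak T[S]$ splits exactly those nodes of $\mathfrak T$ on which $S$ is mixed.

For $0<s\le1$, put $\Phi_s(T)=\sum_{\text{leaves }Q}|Q|^{1-s}$, except that the one-node tree has cost 0. Thus $\Phi_1$ counts leaves, and smaller $s$ favors unbalanced trees, in the spirit of [4], [5]. The regularizer of [3] is

$$E^s_{\mathfrak T}(f)=\int\Phi_s(\mathfrak T[S_\gamma])\,d\gamma=\sum_{Q\in\mathfrak T}w(Q)\Big(\max_Qf-\min_Qf\Big), \tag{2}$$

where $w(\Omega)=2^s$ and $w(Q)=(2^s-1)|Q|^{1-s}$ otherwise. The second equality is Theorem 6 of [3]. It holds because splitting $Q$ adds $w(Q)$ to the cost. Theorem 7 of [3] rewrites (2) in terms of the morphological Haar wavelet [6].

We write $E^s_{\rm one}$ for the minimum of (2) over $\mathfrak T$, and take $s=1$ when $s$ is omitted. Let $K(S)=\min_{\mathfrak T}\Phi_1(\mathfrak T[S])$. Our image class is

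$$\mathcal F_k=\{f:\Omega\to[0,1]\ :\ K(S_\gamma)\le k\text{ for all }\gamma\}.$$

Every $f\in\mathcal F_k$ has $E_{\rm sep}(f)\le k$.

### B. Optimal Trees in Denoising

Donoho's Dyadic CART [7] selects one dyadic tree by penalized least squares. Such trees can be optimized by dynamic programming [7], [8]. Chatterjee and Goswami [9] proved oracle inequalities in all dimensions, including for trees with arbitrary split positions. See [10] for recent work on optimal trees. The benchmark in these oracle inequalities is the best single tree.

Single trees are known to be inefficient for additive functions [11], whose sublevel sets are in general hard for trees as well. Our question concerns images for which every sublevel set is easy.

### C. Binary Space Partitions

Paterson and Yao [12] separated boxes by recursive cuts. Their methods include *free cuts*, which follow a face that spans the current cell, and a lower bound from three interlocking families of rods. Overmars and Yap [13] divided space, one axis after another, into $O(k^{d/2})$ cells that avoid the $(d-2)$-dimensional faces of $k$ boxes. We use all three ideas.

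The known bounds do not settle our problem. A partition into $n$ boxes has a tree refinement of size $O(n^{(d+1)/3})$ for $d\ge3$, and this is tight for $d=3$ [14]. An image in $\mathcal F_k$ with $L$ gray values is constant on at most $Lk^2$ boxes, so this bound is superlinear in $L$. Moreover, it controls only the whole tree, whereas (2) depends on each pruning.

## III. A Single Structure for All Level Sets

### A. The Upper Bound

The hypothesis we need is weaker than membership in $\mathcal F_k$.

**Theorem 1.** *Suppose the indicator of every sublevel set of $f$ is a linear combination of at most $k$ indicators of boxes. Then there is a structure $\mathfrak T$ such that, for every $\gamma$,*

$$\#\mathfrak T[S_\gamma]\le\kappa:=C_d\,m^{2d-2}k^{d/2}, \tag{3}$$

*where $C_d$ depends only on $d$.*

The structure is built below, and (3) is proved in Appendix B.

**Corollary 1.** *Let $f\in\mathcal F_k$. Then $E^s_{\rm one}(f)\le\kappa^s$ for $0<s\le1$. For every integer $L\ge1$, there is a dyadic tree with at most $L\kappa$ leaves on each of which $f$ varies by at most $1/L$.*

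*Proof:* Hölder's inequality gives $\Phi_s(T)\le(\#T)^s$. For the second claim, take the union of the prunings $\mathfrak T[S_{j/L}]$, $1\le j\le L$. ■

### B. Constructing the Structure

Write $\Delta_ig(x)=g(x+e_i)-g(x)$ and $\Delta_J=\prod_{i\in J}\Delta_i$. A *flat of order $j$* is a pair $F=(J,u)$, where $J$ is a set of $j\ge1$ axes and $u\in\mathbb Z^J$. We also write $F$ for the set $\{x:x_J=u\}$.

A position $t$ is *interior* to an interval if the interval contains $t$ and $t+1$. The flat $F$ is *active* for $S$ in a box $Q$ if each $u_i$ is interior to $Q_i$ and $\Delta_J1_S$ is nonzero somewhere on $F\cap Q$. A flat that is active in a box is active in every larger box. If $S$ is mixed on $Q$, some flat of order 1 is active in $Q$.

A *cylindrical partition of width $\ell$* is formed by dividing axis 1 into at most $\ell$ dyadic intervals, dividing each resulting slab along axis 2 into at most $\ell$ dyadic intervals, and so on. Its cells are the leaves of a dyadic tree. The next lemma adapts [13] and is proved in Appendix A.

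**Lemma 1.** *Let $1_S$ be a linear combination of $k$ box indicators. At most $\binom dj2^jk$ flats of order $j$ are active for $S$ in $\Omega$. There is a cylindrical partition $\mathcal D(S)$ of width $\ell=1+dm\lceil d\sqrt{2k}\rceil$ such that no flat of order 2 is active for $S$ in any cell.*

We say that $Q$ has a *wall* in direction $i$ if it contains adjacent layers $\{x\in Q:x_i=t\}$ and $\{x\in Q:x_i=t+1\}$ such that all values of $f$ on one layer are smaller than all values on the other. Because the sublevel sets are nested, a wall constrains all of them.

**Lemma 2.** *Let $S$ be a sublevel set of $f$, and let $F=(J,u)$ be active for $S$ in $Q$.*

1. *If $Q$ has a wall in a direction $i\notin J$, then $F$ contains a flat with axes $J\cup\{i\}$ that is active in $Q$.*
2. *If $Q$ has no wall and $F$ has order 1, then $F$ contains a flat of order 2 that is active in $Q$.*

*Proof:* In the first case, either the layer with smaller values lies inside $S$ or the other layer lies outside $S$. So $1_S$ is constant on one layer, and $\Delta_J1_S$ vanishes where $F$ meets that layer. Take a point of $F\cap Q$ where $\Delta_J1_S\ne0$. Along the line through it in direction $i$, the function $\Delta_J1_S$ is not constant within $Q$. This gives the required flat.

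In the second case, $\Delta_J1_S$ cannot be constant on $F\cap Q$, since the constant would be $\pm1$ and would produce a wall. It therefore differs at two adjacent pixels of $F\cap Q$. ■

List the nonempty proper sublevel sets as $S^1\subset\dots\subset S^M$, where $M<N$. If $f$ is not constant on $Q$, the indices of the sets mixed on $Q$ form an interval of integers. This interval has a unique element divisible by the highest power of 2, which we call the *leader* of $Q$. We grow $\mathfrak T$ from the root by three rules.

**R1:** If $Q$ has a wall, bisect $Q$ in the direction of that wall.

**R2:** If $Q$ has no wall and $f$ is not constant on $Q$, let $a$ be its leader. Find the deepest node containing $Q$ in the tree of $\mathcal D(S^a)$, and bisect $Q$ in the direction used at that node.

**R3:** If $f$ is constant on $Q$, continue arbitrarily down to pixels.

Rule R2 is well defined. By Lemma 2, some flat of order 2 is active for $S^a$ in $Q$, so $Q$ lies in no cell of $\mathcal D(S^a)$. The node found is therefore internal, and its cut crosses $Q$. Since both boxes are dyadic, this cut bisects $Q$. In particular,

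$$\text{under R2, no cell of }\mathcal D(S^a)\text{ meets both children of }Q. \tag{4}$$

## IV. A Matching Lower Bound

### A. A Recursive Test Image

For $d=2$, a dyadic checkerboard with $k$ squares already has $E^s_{\rm one}\ge k^s$. Let $d\ge3$. Fix integers $b\ge1$ and $p\ge0$ with $p+(d-2)b\le m$, and put $n=2^b$.

The image is built from *blocks* of generations $1,\dots,d-2$. A block is a dyadic box with three *working axes* and a half-open interval of gray values. The first generation consists of the $2^{dp}$ dyadic cubes of equal size, with working axes $1,2,3$. Order these cubes as the leaves of a dyadic tree, and give them consecutive subintervals of $[0,1)$ of length $2^{-dp}$.

In a block of generation $t$, divide each working side into $n$ equal parts. Let $\beta_1,\beta_2,\beta_3$ be the parities of the parts containing a pixel, listed in increasing order of axis. Each is a binary digit of a coordinate, and we call them the *marked digits* of the block. They partition it into

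$$\begin{aligned}X&=\{\beta_1=0,\ \beta_2=1\},& Y&=\{\beta_2=0,\ \beta_3=1\},\\ W&=\{\beta_1=\beta_2=\beta_3\},& Z&=\{\beta_3=0,\ \beta_1=1\}.\end{aligned}$$

Give $X,Y,W,Z$ the four quarters of the block's gray interval, in this order. On $W$, let $f$ equal the left endpoint of its quarter. If $t=d-2$, do the same on $X,Y,Z$.

If $t<d-2$, each of $X,Y,Z$ consists of $n^2/4$ rods that are short along two working axes and long along the third. Divide each quarter equally among its rods. Each rod becomes a block of generation $t+1$, whose working axes are its two short axes and axis $t+3$.

For $d=3$ and $p=0$, this is the rod configuration of [12] with gray values attached. The purpose of the recursion is that a shared tree must cut some rods along their long axis. That axis is then retired, so those cuts never help later, while the short axes are used again. Set

$$h=\tfrac14\,2^{-dp}n^{-2(d-3)},\qquad v=2^{-dp}n^{-3(d-2)},\qquad \rho=4^{2-d}, \tag{5}$$

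so that $h/v=n^d/4$.

**Lemma 3.** *The test image has the following properties.*

1. *It belongs to $\mathcal F_k$ with $k=dp+(d-2)n^2$.*
2. *Every structure has at least $\rho/(2v)$ nodes of volume $2v$ on which $f$ varies by at least $h$.*
3. *If $g$ is constant on each leaf of a dyadic tree $T$, then $\|f-g\|^2\ge(\rho-v\,\#T)h^2/2$.*

This lemma is proved in Appendix C.

### B. The Exponent and the Parameter s

**Theorem 2.** *Let $d\ge3$, let $n\ge2$ be a power of 2, and let $m\ge(d-2)\log_2n$. For $k=(d-2)n^2$, there is $f\in\mathcal F_k$ such that, for all $0<s\le1$,*

$$E^s_{\rm one}(f)\ge(1-2^{-s})\,4^{1-d}\,n^{\,d-3(d-2)(1-s)}. \tag{6}$$

*Proof:* Take $p=0$. The nodes in Lemma 3(2) contribute at least $(2^s-1)(2v)^{-s}\rho h$ to (2). Substitute (5). ■

At $s=1$, the right side of (6) is a constant times $k^{d/2}$. Since $m$ can be of order $\log k$, the exponent in Theorem 1 is optimal in every dimension. For $d=2$ and $d=3$, the exponent $sd/2$ in Corollary 1 is optimal for every $s$.

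The exponent in (6) grows linearly with $d$ whenever $s>2/3$. This includes the values $0.7$ to $0.9$ selected in the experiments of [3]. Finally, taking $n=8$ gives images with $E_{\rm sep}(f)\le64d$ and $E_{\rm one}(f)\ge2^{d+1}$.

## V. Regularized Denoising Problems

### A. Two Estimators

We observe $y=f+\xi$, where $f$ takes values in $[0,1]$ and the $\xi(x)$ are independent $\mathcal N(0,\sigma^2)$ variables. Put $\varepsilon=\sigma^2/N$. Fix $\lambda>0$ and a grid $\Gamma=\{0,1/L,\dots,1\}$. The joint problem of [3], on this grid, is

$$\min_{g:\Omega\to\Gamma,\ \mathfrak T}\ \|y-g\|^2+\lambda E^s_{\mathfrak T}(g). \tag{7}$$

Let $\hat f_{\rm one}$ be a minimizer for $s=1$. Write $\gamma_j=(j-\frac12)/L$ and $A_j=\{g>\gamma_j\}$. Then $g=\frac1L\sum_j1_{A_j}$ and $g^2=\frac2L\sum_j\gamma_j1_{A_j}$. Up to the constant $\|y\|^2$, the objective is

$$\frac1L\sum_{j=1}^L\Big(2\langle\gamma_j-y,1_{A_j}\rangle+\lambda\Phi_1(\mathfrak T[A_j])\Big). \tag{8}$$

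Our second estimator gives each term its own structure and does not require the sets to be nested:

$$\hat A_j\in\arg\min_{A\subseteq\Omega}\big\{2\langle\gamma_j-y,1_A\rangle+\lambda K(A)\big\},\qquad \hat f_{\rm sep}=\frac1L\sum_{j=1}^L1_{\hat A_j}. \tag{9}$$

Decompositions like (8) are standard for total variation [15]. Averaging separately fitted classifiers is the probing reduction of Langford and Zadrozny [16]. Each subproblem in (9) is a level set estimate of the kind studied in [5].

### B. Exact Algorithms

**Theorem 3.** *For every $0<s\le1$, a global minimizer of (7) can be computed in $O(d2^dNL^2)$ arithmetic operations. Its value exceeds the minimum over all $g:\Omega\to[0,1]$ by at most $1/(4L^2)$. The estimator (9) can be computed in $O(d2^dNL)$ operations.*

*Proof:* For a dyadic box $Q$ and $a\le b$ in $\Gamma$, let $V_Q(a,b)$ be the least cost contributed by the pixels and nodes within $Q$, over all structures rooted at $Q$ and all $g:Q\to\Gamma\cap[a,b]$. For a pixel $x$, it is the minimum of $(y(x)-c)^2/N$ over $c\in\Gamma\cap[a,b]$. Otherwise,

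$$V_Q(a,b)=\min_{a\le a'\le b'\le b}\ \min_{Q',Q''}\big\{\lambda w(Q)(b'-a')+V_{Q'}(a',b')+V_{Q''}(a',b')\big\},$$

where $(Q',Q'')$ runs over the bisections of $Q$.

The right side is at most $V_Q(a,b)$, since we may take $a',b'$ to be the extreme values of an optimal $g$. It is at least $V_Q(a,b)$, since joining two solutions on the children gives a range of at most $b'-a'$, and $w(Q)\ge0$.

Process the intervals $[a,b]$ in order of length. Each entry then needs only the inner minimum at $(a,b)$ and the two entries for intervals one step shorter. There are fewer than $2^dN$ dyadic boxes, which gives the time bound. Backtracking from $V_\Omega(0,1)$ recovers the minimizer.

For real-valued $g$, let $g_u=\lfloor Lg+u\rfloor/L$ with $u$ uniform on $[0,1)$. Each pixel of $g_u$ has mean $g(x)$ and variance at most $1/(4L^2)$. Also, $\{g_u\le\gamma_j\}=\{g<(j-u)/L\}$. Hence, for every image $\phi$ and structure $\mathfrak T$,

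$$\begin{gathered}\mathbb E_u\|\phi-g_u\|^2\le\|\phi-g\|^2+\frac1{4L^2},\\ \mathbb E_uE^s_{\mathfrak T}(g_u)=E^s_{\mathfrak T}(g),\qquad \mathbb E_uE_{\rm sep}(g_u)=E_{\rm sep}(g).\end{gathered} \tag{10}$$

This proves the approximation claim.

For (9), apply the usual recursion [7], [8] to each level. A box is either bisected or made a leaf at cost $\lambda+\min\{0,2\langle\gamma_j-y,1_Q\rangle\}$, with $\lambda$ omitted at the root. ■

### C. Denoising Risk

The risk of an estimator is $\mathbb E\|\hat f-f\|^2$. Both estimators satisfy the same oracle inequality, each with its own regularizer.

**Theorem 4.** *Let $\eta>0$, $L\ge1/\eta$ and $\lambda=2\varepsilon\ln(16d)/\eta$. For $\star\in\{{\rm one},{\rm sep}\}$,*

$$\mathbb E\|\hat f_\star-f\|^2\le\inf_{g:\Omega\to[0,1]}\big\{3\|f-g\|^2+2\lambda(E_\star(g)+1)\big\}+7\eta^2. \tag{11}$$

*In particular, if $E_\star(f)\le R$ with $R\ge1$, the choice $\eta^3=R\varepsilon\ln(16d)$ gives risk at most $15(R\varepsilon\ln(16d))^{2/3}$.*

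This theorem is proved in Appendix D. For $\hat f_{\rm sep}$ on $\mathcal F_k$, the dimension enters the bound only through $\ln(16d)$.

Let $P_T$ average an image over the leaves of $T$. The *ideal risk* of a single tree is

$$\mathcal R(f)=\min_T\mathbb E\|P_Ty-f\|^2=\min_T\big\{\|f-P_Tf\|^2+\varepsilon\,\#T\big\},$$

where the tree may be chosen with knowledge of $f$. Dyadic CART with penalty $\mu$ returns $P_{\hat T}y$, where $\hat T$ minimizes $\|y-P_Ty\|^2+\mu\,\#T$.

**Theorem 5.** *Fix $d\ge2$ and $\sigma>0$. Let $N$ be sufficiently large and $2\log_2N\le k\le N^{1/d^2}$. The following hold with constants depending only on $d$ and $\sigma$.*

1. *The minimax risk over $\mathcal F_k$ is of order $(k/N)^{2/3}$. It is attained by $\hat f_{\rm sep}$, tuned with $R=k$.*
2. *On $\mathcal F_k$, both $\mathcal R(f)$ and the risk of $\hat f_{\rm one}$, tuned with $R=\kappa$, are $O\big((m^{2d-2}k^{d/2}/N)^{2/3}\big)$.*
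3. *If $d\ge3$, some $f\in\mathcal F_k$ has $\mathcal R(f)\ge c(k^{d/2}/N)^{2/3}$. On this image, the risk of Dyadic CART obeys the same lower bound for every $\mu\ge16\varepsilon\ln(16d)$.*

This theorem is proved in Appendix E. The range of $\mu$ includes the usual choice of order $\varepsilon\log N$.

Allowing arbitrary split positions, as in [9], improves the ideal risk by at most a factor $(2m)^d$. To see this, divide each leaf of such a tree $T$ into at most $(2m)^d$ dyadic pieces. Grow a dyadic tree by bisecting each node in the direction of the highest cut of $T$ that crosses it, and stop when no cut does. No piece spans the node in that direction, so no piece is ever divided. The result refines $T$ and has at most $(2m)^d\#T$ leaves.

## VI. Conclusion

Requiring all sublevel sets to share a dyadic structure raises their worst-case leaf count from $k$ to $k^{d/2}$, up to logarithms. For planar images this supports the design of [3]: one adaptive structure suffices, the joint problem can be solved globally, and its solution at $s=1$ is nearly minimax. In three or more dimensions a single tree can lose a polynomial factor, which is recovered by choosing a tree for each level.

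We have not determined the exponent of $E^s_{\rm one}$ when $d\ge4$ and $s<1$, or the best power of the logarithm in (3). The risk lower bound in Theorem 5(3) covers oracle trees and Dyadic CART, and we do not prove one for $\hat f_{\rm one}$. All our results are worst-case statements, and we have not tested the estimators on natural images.

## Appendix A: Proof of Lemma 1

For a box $B$, the difference $\Delta_J1_B(x)$ vanishes unless each $x_i$, $i\in J$, takes one of two values. This gives the count of active flats. In particular, with $r=\lceil d\sqrt{2k}\rceil$, at most $r^2$ flats of order 2 are active in $\Omega$. Only these flats are considered below.

For each axis $i$, sort the positions $u_i$ of the flats with $i\in J$, keeping multiplicities, and mark every $r$th entry. This makes at most $r$ marks. An interval with no interior mark has fewer than $r$ interior entries.

Suppose that intervals $I_1,\dots,I_{i-1}$ have been chosen, each with no interior mark. For this slab, also mark $u_i$ whenever a flat has axes $\{i',i\}$, with $i'<i$ and $u_{i'}$ interior to $I_{i'}$. There are now at most $dr$ marks on axis $i$. Bisect that axis until no interval has an interior mark. Each mark causes at most $m$ bisections, so at most $1+dmr$ intervals result.

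Consider a final cell and a flat with axes $i'<i$. Either $u_{i'}$ is not interior to $I_{i'}$, or $u_i$ was marked and is not interior to $I_i$. So the flat is not active in the cell. □

## Appendix B: Proof of Theorem 1

Fix $S=S^a$, and let $\mathcal L$ be the set of leaders of the nodes on which $S$ is mixed. Suppose such a leader $a'$ is an odd multiple of $2^e$. Its interval of indices contains $a$ and no multiple of $2^{e+1}$, so $|a-a'|<2^e$. For given $e$, this determines $a'$. Thus $\mathcal L$ has at most $dm$ elements.

Let $\mathcal C$ be the common refinement of the partitions $\mathcal D(S^{a'})$, $a'\in\mathcal L$. Overlaying them one axis at a time shows that $\mathcal C$ is cylindrical of width $dm\ell$. Within each slab, a flat meets only one interval on each of its fixed axes. A flat of order $j$ therefore meets at most $(dm\ell)^{d-j}$ cells.

For a node $Q$, let $U_1(Q)$ count the flats of order 1 that are active for $S$ in $Q$. For $2\le j\le d$, let $U_j(Q)$ count the pairs $(F,C)$ such that $F$ has order $j$ and is active for $S$ in $Q$, $C\in\mathcal C$, and $F\cap C\cap Q\ne\emptyset$. Put $U_{d+1}=0$. By Lemma 1,

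$$U_1(\Omega)\le2dk,\qquad U_j(\Omega)\le\binom dj2^jk\,(dm\ell)^{d-j}\quad(2\le j\le d). \tag{12}$$

We claim that the children $Q',Q''$ of any node satisfy

$$U_j(Q')+U_j(Q'')\le U_j(Q)+2U_{j+1}(Q). \tag{13}$$

If $S$ is not mixed on $Q$, all terms vanish. Otherwise, let $i$ be the split direction. Every object counted in a child is counted in $Q$, so it suffices to bound the number counted in both children. The flat of such an object has $i\notin J$.

*Rule R1.* Lemma 2 assigns to each such flat $F$ an active flat $F'\subset F$ with axes $J\cup\{i\}$. This assignment is injective. For $j=1$, pair $F'$ with any cell meeting $F'\cap Q$.

For $j\ge2$, suppose $(F,C)$ is counted in both children. The dyadic interval $C_i$ meets both halves of $Q_i$, so it contains $Q_i$. Changing coordinate $i$ of a point in $F\cap C\cap Q$ then gives a point in $F'\cap C\cap Q$. Hence $(F',C)$ is counted by $U_{j+1}(Q)$. For every $j$, at most $U_{j+1}(Q)$ objects are counted twice.

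*Rule R2.* The leader of $Q$ belongs to $\mathcal L$. By (4), no cell of $\mathcal C$ meets both children, so nothing is counted twice when $j\ge2$. For $j=1$, Lemma 2 shows that every active flat contains an active flat of order 2. Each flat of order 2 lies in two flats of order 1, so $U_1(Q)\le2U_2(Q)$. This proves (13).

Let $\bar U_j(t)$ be the sum of $U_j$ over the nodes at depth $t$. Then $\bar U_j(t+1)\le\bar U_j(t)+2\bar U_{j+1}(t)$, and induction gives

$$\bar U_1(t)\le\sum_{j=1}^d2^{j-1}\binom t{j-1}U_j(\Omega).$$

Every node on which $S$ is mixed has $U_1\ge1$. Summing over $0\le t<dm$,

$$\#\mathfrak T[S]\le1+\sum_{j=1}^d2^{j-1}\binom{dm}jU_j(\Omega).$$

By (12), the term $j=1$ is $O_d(mk)$. Since $\ell=O_d(m\sqrt k)$, each term with $j\ge2$ is $O_d(m^{2d-j}k^{1+(d-j)/2})$. All terms are $O_d(m^{2d-2}k^{d/2})$. □

## Appendix C: Proof of Lemma 3

*Part 1.* Fix $\gamma\in[0,1)$. Using $dp$ splits, isolate the cube whose gray interval contains $\gamma$. The set $S_\gamma$ is not mixed on any other leaf.

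Now consider a block whose interval contains $\gamma$. If $\gamma$ is in the lower half, divide the second working side into $n$ parts. Divide the parts with $\beta_2=1$ along the first working axis, and those with $\beta_2=0$ along the third, again into $n$ parts. Each of the $n^2$ boxes is a rod of $X$, a rod of $Y$, or a subset of $W\cup Z$, where $f>\gamma$.

If $\gamma$ is in the upper half, divide the first and third working sides into $n$ parts. Each box is a rod of $Z$ or a subset of $X\cup Y\cup W$, where $f\le\gamma$.

The rods of the next generation have disjoint gray intervals, so at most one needs further splitting. After the last generation none does. The total is at most $dp+(d-2)n^2$ leaves.

*Parts 2 and 3.* Fix a structure and choose a pixel $x$ uniformly. Descending toward $x$ reads one binary digit at each step, and reads each coordinate from its most significant digit onward. The positions of the marked digits in a generation depend only on which of $X,Y,Z$ was entered in each earlier generation.

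Perform stages $t=1,\dots,d-2$, stopping at the first failure. At stage $t$, continue the descent until one of the three marked digits of generation $t$ has been read. This may take no steps. Then inspect the other two digits without moving in the tree.

For $t<d-2$, the stage succeeds if these two digits place $x$ in the family of rods that are long along the axis of the digit read. For $t=d-2$, it succeeds if both equal the digit read.

At most one of the three digits has been read when a stage begins. This is clear for $t=1$. After a success, two of the next marked digits lie deeper on the axes just inspected, so the tree has not reached them. Consequently, the two digits inspected at each stage have been neither read nor inspected before. Each stage therefore succeeds with conditional probability $1/4$. The set $G$ of pixels for which all stages succeed has volume $\rho$. Each pixel of $G$ lies in the part $W$ of a last-generation block.

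Suppose a node containing $x\in G$ has read all three marked digits of the last generation. It lies below the node at which the last stage took place, so it has also read the final marked digit of every retired axis. If axis $i$ is a working axis in $t_i\ge1$ generations, at least $p+t_ib$ of its digits have been read. Since $\sum_it_i=3(d-2)$, the node has volume at most $v$.

Thus any node of volume greater than $v$ containing $x\in G$ leaves one of the last three marked digits unread. Flipping that digit gives a pixel $x'$ in the same node and the same last-generation block, but outside $W$. Hence $|f(x)-f(x')|\ge h$. At least $\rho/(2v)$ nodes of volume $2v$ meet $G$, which proves Part 2.

For Part 3, extend $T$ to a structure. Leaves of volume at most $v$ cover volume at most $v\,\#T$. Every remaining $x\in G$ has a partner $x'$ in its leaf, and the squared errors of $g$ at these two pixels sum to at least $h^2/2$. The pairs are disjoint, because $x'\notin G$ and $x$ is recovered from $x'$ by replacing its three marked digits with their majority. □

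## Appendix D: Proof of Theorem 4

For any sequence of sets $\mathbf A=(A_1,\dots,A_L)$, define

$$D(\mathbf A)=\|f\|^2+\frac2L\sum_j\langle\gamma_j-f,1_{A_j}\rangle.$$

A pixel in exactly $r$ of the sets has $\frac2L\sum_j\gamma_j1_{A_j}\ge r^2/L^2$. Therefore $\|f-\frac1L\sum_j1_{A_j}\|^2\le D(\mathbf A)$, with equality if the sets decrease.

Let $H_j=\{f>\gamma_j\}$ and $e_j(A)=\langle|f-\gamma_j|,1_{A\triangle H_j}\rangle$. Then

$$\frac2L\sum_je_j(A_j)=D(\mathbf A)-D(\mathbf H)\le D(\mathbf A). \tag{14}$$

First take $g:\Omega\to\Gamma$ and $A_j=\{g>\gamma_j\}$. Let $\hat A_j$ be the sets chosen by the estimator. In either case its penalty is at least $\frac\lambda L\sum_jK(\hat A_j)$. Optimality in (8) or (9) gives

$$D(\hat{\mathbf A})\le\|f-g\|^2+\lambda E_\star(g)+\frac1L\sum_j\Big(2\langle\xi,1_{\hat A_j}-1_{A_j}\rangle-\lambda K(\hat A_j)\Big). \tag{15}$$

Define

$$M_j=\max_{B\subseteq\Omega}\big\{2\langle\xi,1_B-1_{A_j}\rangle-\eta|B\triangle A_j|-\lambda K(B)\big\}.$$

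The inner product is centered Gaussian with variance $\varepsilon|B\triangle A_j|$. There are two sets with $K=0$. Counting tree shapes, split directions and leaf labels, there are at most $(8d)^r$ sets with $K=r\ge2$.

Take $\theta=\eta/(2\varepsilon)$, so that $\theta\lambda=\ln(16d)$. Then

$$\mathbb Ee^{\theta M_j}\le\sum_Be^{-\theta\lambda K(B)}\le2+\sum_{r\ge2}2^{-r}<e.$$

By Jensen's inequality, $\mathbb EM_j\le1/\theta\le\lambda$.

The $j$th summand in (15) is at most $M_j+\eta|\hat A_j\triangle A_j|$, and

$$\eta|\hat A_j\triangle A_j|\le\eta\,\big|\{|f-\gamma_j|<\eta\}\big|+e_j(\hat A_j)+e_j(A_j).$$

Each gray value is within $\eta$ of at most $2\eta L+1\le3\eta L$ thresholds. Averaging over $j$ and using (14), we obtain

$$\mathbb ED(\hat{\mathbf A})\le\tfrac32\|f-g\|^2+\lambda E_\star(g)+\lambda+3\eta^2+\tfrac12\mathbb ED(\hat{\mathbf A}).$$

This proves (11) for grid-valued $g$, with $6\eta^2$ in place of $7\eta^2$. For general $g$, apply this bound to $g_u$ and average using (10). The extra term is at most $3/(4L^2)\le\eta^2$. The last assertion follows by taking $g=f$, since then $\lambda=2\eta^2/R$. □

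## Appendix E: Proof of Theorem 5

*Part 1.* The upper bound is Theorem 4. For the lower bound, let $k'$ be the largest power of 2 not exceeding $k/2$. Let $q\ge0$ be the least integer with $2^{-3q}\le k'\varepsilon$. For large $N$, we have $2^{-q}\asymp(k/N)^{1/3}$ and $2^qk'\le N$.

In any fixed structure, number the nodes at depth $q$ from left to right, starting at 0. Divide each into $k'$ descendants of equal volume. On each descendant of node $j$, choose independently the value $j2^{-q}$ or $(j+\frac12)2^{-q}$. Every sublevel set has a tree with at most $q+k'\le k$ leaves.

These images form a hypercube of dimension $2^qk'$ with orthogonal edges of squared length $2^{-3q}/(4k')\le\varepsilon$. Adjacent vertices have Kullback–Leibler divergence at most $1/2$. Assouad's lemma [17] bounds the minimax risk below by an absolute constant times the dimension times the squared edge length. This is of order $2^{-2q}\asymp(k/N)^{2/3}$.

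*Part 2.* For the estimator, combine Corollary 1 with Theorem 4. Corollary 1 also gives $\mathcal R(f)\le L^{-2}+\varepsilon L\kappa$. Since $\varepsilon\kappa\le1$ for large $N$, take $L=\lceil(\varepsilon\kappa)^{-1/3}\rceil$.

*Part 3.* Use the test image, with $n$ the largest power of 2 such that $(d-2)n^2\le k/2$. Let $p\ge0$ be the least integer for which

$$h^3\le\frac{\rho}{576}\,\varepsilon n^d. \tag{16}$$

Since $n\le N^{1/(2d^2)}$, we have $n^{7d-18}\le N^{1/2}$. So (16) fails at $p=0$ for large $N$, and $h\asymp(k^{d/2}/N)^{1/3}$. It follows that $p\le m/3+O(1)$. Also $(d-2)\log_2n\le m/2$. The construction therefore fits in the grid, and $dp\le\log_2N\le k/2$ gives $f\in\mathcal F_k$.

If $v\,\#T\le\rho/2$, Lemma 3 gives $\|f-P_Tf\|^2\ge\rho h^2/4$. Otherwise, (16) gives $\varepsilon\,\#T\ge\rho\varepsilon n^d/(8h)\ge h^2$. This proves the bound on $\mathcal R(f)$.

For Dyadic CART, we bound the size of the selected tree by a standard model selection argument [18]. Let $T_0$ first isolate the cubes. In each generation except the last, let it divide all three working sides into $n$ parts, stopping on $W$. Then

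$$\#T_0\le2^{dp}n^{3(d-3)}=n^{-3}/v.$$

The image varies by at most $3h$ on each leaf, so $g=P_{T_0}f$ satisfies $\|f-g\|^2\le9h^2$.

Write $\hat f=P_{\hat T}y$. Let $\Pi_T$ project onto the span of $g$ and the leaf indicators of $T$. Optimality gives

$$\|\hat f-f\|^2+\mu\,\#\hat T\le\|g-f\|^2+\mu\,\#T_0+2\langle\xi,\hat f-g\rangle.$$

The last term is at most $2\|\Pi_{\hat T}\xi\|^2+\|\hat f-f\|^2+\|f-g\|^2$. With $M=\max_T\{2\|\Pi_T\xi\|^2-\mu\,\#T/2\}$, we obtain

$$\tfrac\mu2\,\#\hat T\le18h^2+\mu\,\#T_0+M.$$

The variable $\|\Pi_T\xi\|^2/\varepsilon$ is chi-squared with at most $2\,\#T$ degrees of freedom. There are at most $(4d)^r$ trees with $r$ leaves. Hence

$$\mathbb Ee^{M/(8\varepsilon)}\le\sum_{r\ge1}(4d)^r2^re^{-\mu r/(16\varepsilon)}\le1,$$

so $\mathbb EM\le0$. Using $v=4h/n^d$, $\mu\ge\varepsilon$ and (16),

$$v\,\mathbb E\,\#\hat T\le\frac{144h^3}{\mu n^d}+\frac2{n^3}\le\frac\rho2$$

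for large $N$, since $n\to\infty$. Lemma 3(3) now gives $\mathbb E\|\hat f-f\|^2\ge\rho h^2/4$. □
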